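# When Covert Signaling over Bosonic Channels Needs a Secret Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse covert signaling hides occasional pulses in a warden's thermal noise, usually with the help of a secret key. We ask which pulses make the key unnecessary. The receiver and the warden observe lossy thermal-noise bosonic channels with transmissivities $\tau_B,\tau_W$ and background photon numbers $N_B,N_W>0$.

For $N_B>N_W$, we prove that keyless covert communication is possible if and only if $\tau_B/\tau_W>(N_B+1)/(N_W+1)$. The converse allows entangled codewords and joint measurements. Superpositions of vacuum and one Fock state reach this threshold. It stays bounded as $N_W\to0$, whereas the threshold for coherent-state codewords diverges. The transition is abrupt: up to and including the threshold, the key needed per message bit is at least half of what coherent states need, and equals it when $N_W\ge0.4$.

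For $N_B<N_W$, a mixture of vacuum and a single photon removes the key once $(\tau_B/\tau_W)^2>N_B(N_B+1)/[N_W(N_W+1)]$. This threshold is optimal for photon-counting receivers and for mixtures of coherent states. For unrestricted codes with $\tau_B<N_B$, it is optimal within a factor $1-\tau_B/N_B$ in $\tau_B/\tau_W$.

## I. Introduction

Covert communication obeys a square-root law: over $n$ channel uses, Alice can reliably send Bob $\Theta(\sqrt n)$ bits without alerting the warden Willie. This holds for Gaussian channels [1] and for lossy thermal-noise bosonic channels [2], [3]. The codes generally use a pre-shared secret key.

The key can be dropped when Bob's channel is better than Willie's [4]. For discrete channels, Bloch [5] showed that what matters is the relative entropy a symbol produces, relative to silence, at each receiver. This extends to classical-quantum channels with a fixed finite alphabet [6]. For bosonic channels, achievable key lengths are known for coherent-state modulation [7]–[9], and keyless schemes are known when a helper is present [10]. A bosonic transmitter, however, chooses its own alphabet, and which receiver is better depends on that choice.

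Tan, Anderson, Bullock, and Bash [11] recently found the pulse of given energy that Willie is least able to detect, leaving the key size for future work. In their formula for detectability, the channel enters only through $\tau^2/[N(N+1)]$. Coherent pulses instead rank channels by $\tau\log(1+1/N)$. These rankings can disagree, so a pulse may be more visible to Bob even when every coherent pulse is more visible to Willie. Our question is: over all pulses, when can Bob see better than Willie, and how much key is needed when he cannot?

When Bob has the lower background, the vacuum–single-photon mixture of [11] improves on coherent states. When Willie has the lower background, the answer is set by a third quantity, $\tau/(N+1)$, and the key cost jumps at the threshold.

Several of our tools have precedents.

- Non-Gaussian inputs improve the threshold for quantum communication over thermal-loss channels [12]. Zhuang [13] uses coherence between distant photon numbers to reverse a relative-entropy comparison between a receiver and its environment. Our superposition pulses use a similar effect near the vacuum.
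- Our main converse differentiates relative entropy along Gaussian semigroups, as Carlen and Maas [14] do. Its sharp case is a tangent form of the constrained minimum output entropy inequality. That inequality is known for one mode [15] and for entanglement-breaking channels [16], and [17], [18] give recent multimode results. We prove what we need for Theorems 1 and 2 directly.
- For channels that are not degraded, we compare variances of observables with equal means. This follows the signed lifts of Zhu and Wang, developed further by Hirche [19].

Section II gives the model. Section III states and proves the main results, with details in the appendices. Section IV evaluates them, and Section V concludes.

## II. Preliminaries

### A. System Model

A phase-insensitive Gaussian channel with transmissivity $\tau$ and background $N$ maps the coherent state $|\alpha\rangle$ to the thermal state $\theta$ of mean photon number $N$, displaced by $\sqrt\tau\alpha$ [20]. Bob and Willie observe such channels, with $0<\tau_B,\tau_W<1$ and $N_B,N_W>0$. Only these marginals matter. Any pair with $\tau_B+\tau_W<1$ arises from a beam splitter followed by two independent thermal-loss channels, as in the sensing model of [11].

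Logarithms are natural. Define

$$u=\frac N\tau,\qquad v=\frac{N+1}\tau,\qquad \beta=\log\frac vu=\log\Big(1+\frac1N\Big).$$

We write $\mathcal N_{u,v}$ for the channel and for its tensor powers. It is pure loss of transmissivity $1/v$ followed by a quantum-limited amplifier of gain $N+1$. This defines a channel whenever $0<u<v$ and $v>1$, and the proofs use this whole range.

If $u'\ge u$ and $v'\ge v$, then

$$\mathcal N_{u',v'}=\mathcal M\circ\mathcal N_{u,v},\tag{1}$$

where $\mathcal M$ is the Gaussian channel with gain $\tau'/\tau$ and background $\tau'(u'-u)$. It is pure loss if $u'=u$ and a quantum-limited amplifier if $v'=v$. If $u'=v$, it is a heterodyne measurement followed by preparation of a coherent state.

All input states have finite mean total photon number $E$. For an $n$-mode input $\rho$ with output $\sigma=\mathcal N_{u,v}(\rho)$, the quantum relative entropy (QRE) with respect to silence is

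$$D_{u,v}(\rho):=D(\sigma\|\theta^{\otimes n})=\tau\beta E-\big[S(\sigma)-ng(N)\big].\tag{2}$$

Here $S$ is the von Neumann entropy and $g(N)=(N+1)\log(N+1)-N\log N$. We write $D_B$ and $D_W$ for Bob's and Willie's channels, and shorten $\theta^{\otimes n}$ to $\theta$.

### B. Covertness Criterion and Key Cost

A code assigns an $n$-mode state to each of $M$ messages and $K$ key values, both uniformly distributed. Codewords may be entangled. They may also be mixed, so Alice's private randomness is free. Bob knows the key and may use any joint measurement. Willie knows the code but not the key.

As in [11], we fix $\delta>0$ and require Willie's average output to satisfy

$$D(\bar\sigma_W\|\theta_W)\le\delta.\tag{3}$$

The **key cost** $\kappa$ is the infimum of $\liminf_n\log K/\log M$ over code sequences satisfying (3), with $M\to\infty$ and vanishing average error. **Keyless communication is possible** if such a sequence exists with $K=1$. All our constructions have $\log M=\Theta(\sqrt n)$.

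### C. Sparse Signaling

Call a state *regular* if it commutes with the total photon number and is supported on boundedly many photons. Alice divides her modes into slots of fixed size. She sends a fixed regular pulse in a fraction $\alpha\propto1/\sqrt n$ of the slots and vacuum in the others.

Our results involve four ratios:

$$r=\frac{\tau_B}{\tau_W},\qquad r_c=\frac{\beta_W}{\beta_B},\qquad r_*=\frac{N_B+1}{N_W+1},\qquad r_0=\sqrt{\frac{N_B(N_B+1)}{N_W(N_W+1)}}.$$

For coherent states the bracket in (2) vanishes, so $D_W=(r_c/r)D_B$. The benchmark key cost is therefore $\max\{r_c/r-1,0\}$.

The function $(N+1)\beta$ is strictly decreasing in $N$, and $\sqrt{N(N+1)}\,\beta$ is strictly increasing. Hence $r_*<r_c$ if $N_B>N_W$, and $r_0<r_c$ if $N_B<N_W$.

## III. Characterization of the Key Cost

There is one main result for each ordering of the backgrounds.

**Theorem 1 (Willie has the lower background).** Let $N_B>N_W$. Keyless communication is possible if and only if $r>r_*$. For $r\le r_*$,

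$$\frac{r_c+r_*}{2r}-1\;\le\;\kappa\;\le\;\frac{r_c}{r}-1.\tag{4}$$

The upper bound is an equality if $r_*^2\ge r_c$, which holds whenever $N_W\ge0.4$.

At $r=r_*$ the lower bound is strictly positive, so $\kappa$ is discontinuous there.

**Theorem 2 (Bob has the lower background).** Let $N_B<N_W$.

(a) Keyless communication is possible if $r>r_0$.

(b) For $r<r_0$, the key cost is at least $r_0/r-1$ under any one of the following restrictions:

- the codewords are Fock-diagonal;
- the codewords are mixtures of coherent states;
- Bob decodes from the photon counts of the individual modes.

(c) Without restrictions, $\kappa>0$ if $r<(1-\tau_B/N_B)\,r_0$.

The proofs proceed in four steps. We first reduce the coding problem to a comparison of $D_B$ and $D_W$, and then exhibit pulses that favor Bob. Next we derive an integral formula for the derivatives of $D_{u,v}$, which gives the converse in Theorem 1. Finally, we compare channels that are not related by (1).

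### A. Reduction to a Ratio of Relative Entropies

**Lemma 1 (Regular states suffice).** For any state $\rho$ and any finite set of channels, there are regular states $\rho_k$ such that $D_{u,v}(\rho_k)/k\to D_{u,v}(\rho)$ for each of these channels.

Thus an inequality $D_{u',v'}\le cD_{u,v}$ holds for all states once it holds for regular states on every number of modes.

**Lemma 2 (Coding).**

(a) Every nonvacuum state $\rho$ gives $\kappa\le\max\{D_W(\rho)/D_B(\rho)-1,0\}$. If $D_B(\rho)>D_W(\rho)$, keyless communication is possible.

(b) Suppose a code satisfies (3), has average error $\epsilon$, and has $D_W\ge cD_B$ for every codeword, where $c>0$. Then

$$\log(MK)\ge c\,[(1-\epsilon)\log M-\log2]-\delta.$$

*Proof idea.* The outputs of a regular pulse commute with the thermal state, so the resolvability argument of [5] applies. Lemmas 1 and 2 are proved in Appendices I and II.

### B. Quantum Relative Entropy of Weak Pulses

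Lemmas 2 and 3 of [11], applied to a single photon, give

$$D_{u,v}\big((1-\varepsilon)|0\rangle\langle0|+\varepsilon|1\rangle\langle1|\big)=\frac{\varepsilon^2}{2uv}+o(\varepsilon^2).\tag{5}$$

Superpositions depend on the channel differently.

**Lemma 3 (Vacuum–Fock superpositions).** For $m\ge1$, let $\psi_\varepsilon$ be the pure state $\sqrt{1-\varepsilon^2}\,|0\rangle+\varepsilon|m\rangle$, and let $\Lambda_m=m\beta/(v^m-u^m)$. As $\varepsilon\to0$,

$$\Lambda_m-o(1)\le\varepsilon^{-2}D_{u,v}(\psi_\varepsilon)\le2\Lambda_m+o(1).$$

The proof is in Appendix III. Since $\Lambda_m^{1/m}\to1/v$, pulses with large $m$ rank channels by $v$ alone.

### C. An Integral Representation

Fix a regular state $\rho$ and diagonalize its output as $\sigma=\sum_ip_i|i\rangle\langle i|$. Let $a_\mu$ be the annihilation operator of mode $\mu$. For $0<t<1$, define

$$X_\mu=\mathcal N_{u,v}(a_\mu\rho),\qquad Q_{u,v}(t)=\sum_{\mu,i,j}\frac{|\langle i|X_\mu|j\rangle|^2}{(1-t)p_i+tp_j},\qquad \nu_t=tu+(1-t)v.$$

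By inspection, $tQ_{u,v}(t)$ is nondecreasing in $t$.

**Lemma 4 (Derivatives of the QRE).** For regular $\rho$,

$$-\partial_uD_{u,v}=\int_0^1\frac{t\,Q_{u,v}(t)}{\nu_t^2}\,dt,\qquad-\partial_vD_{u,v}=\int_0^1\frac{(1-t)\,Q_{u,v}(t)}{\nu_t^2}\,dt,\tag{6}$$

and both integrals are finite. If $u'\ge u$ and $v'\ge v$, then $Q_{u',v'}(t)\le Q_{u,v}(t)$. If in addition $u'=v$, then $Q_{u',v'}(t')\le Q_{u,v}(t)$ for all $t,t'$.

*Proof idea.* Both $\sigma$ and $X_\mu$ pass through the channel $\mathcal M$ in (1), so $Q$ obeys data processing. When $\mathcal M$ factors through a measurement, the operator ordering that $t$ encodes no longer matters. Details are in Appendix IV.

**Lemma 5.** For every state and every $s\ge1$,

$$D_{su,sv}\le D_{u,v}/s.\tag{7}$$

For regular states, $u'\ge u$, and $v'\ge v$, write $\nu'_t=tu'+(1-t)v'$. Then

$$D_{u,v}-D_{u',v'}\ge\int_0^1Q_{u',v'}(t)\Big(\frac1{\nu_t}-\frac1{\nu'_t}\Big)dt,\tag{8}$$

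$$D_{u,v}\le\int_0^1Q_{u,v}(t)\Big(\frac1{\nu_t}-\frac1v\Big)dt+\frac1v\inf_tQ_{u,v}(t).\tag{9}$$

Inequality (7) is the known entropy decay of the quantum Ornstein–Uhlenbeck semigroup [14].

*Proof.* Let $\rho$ be regular, and integrate (6) along the segment from $(u,v)$ to $(u',v')$. On this segment $Q$ lies between its endpoint values. This gives (8), and also

$$D_{u,v}-D_{u',v'}\le\int_0^1Q_{u,v}(t)\Big(\frac1{\nu_t}-\frac1{\nu'_t}\Big)dt.\tag{10}$$

Take $(u',v')=(su,sv)$ with $s\to\infty$. The background is fixed and $\tau'\to0$, so $D_{u',v'}\to0$ by (2) and continuity of entropy at bounded energy [21]. Hence

$$D_{u,v}\le\int_0^1\frac{Q_{u,v}(t)}{\nu_t}\,dt=-(u\partial_u+v\partial_v)D_{u,v}.\tag{11}$$

So $sD_{su,sv}$ is nonincreasing in $s$. Together with Lemma 1, this proves (7).

Next take $(u',v')=(v,v+\varepsilon)$. By (11) and the last claim of Lemma 4, $D_{u',v'}\le\inf_tQ_{u,v}(t)/v$. Substituting this in (10) and letting $\varepsilon\to0$ proves (9). ∎

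### D. Channels That Are Not Degraded

**Lemma 6.** Let $v'\ge v$. Then $D_{u',v'}(\rho)\le D_{u,v}(\rho)$ in each of the following cases.

(a) $u'v'=uv$, and $\rho$ is Fock-diagonal.

(b) $u'v'\ge uv$, and $\rho$ is a mixture of coherent states.

(c) $u,u'\ge1$ and $(u'-1)(v'-1)\ge(u-1)(v-1)$, with $\rho$ arbitrary.

The proof is in Appendix V. The two theorems now follow.

*Proof of Theorem 1.* If $r>r_*$, then $v_B<v_W$. For large $m$, Bob's $\Lambda_m$ therefore exceeds twice Willie's. Lemma 3 gives $D_B(\psi_\varepsilon)>D_W(\psi_\varepsilon)$ for small $\varepsilon$, and Lemma 2(a) gives a keyless code. Applied to a coherent state, Lemma 2(a) gives the upper bound in (4).

Now let $r\le r_*$, and put $v=v_W$ and $s=v_B/v=r_*/r$. Let $D'$ and $Q$ refer to the channel $(u_B/s,\,v)$. It has background $N_B$, and $u_B/s>u_W$. By (7),

$$D'\ge(r_*/r)\,D_B.\tag{12}$$

For $i\in\{B,W\}$, define $k_i(t)=1/(N_i+1-t)$ and $b_i=(N_i+1)\beta_i$. A channel with background $N_i$ has $v/\nu_t-1=tk_i(t)$. With all integrals over $[0,1]$,

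$$\int k_i=\beta_i,\qquad\int tk_i=b_i-1,\qquad\frac{b_W}{b_B}=\frac{r_c}{r_*}.$$

For a regular state, put $q=\inf Q$. Then (9) and (8) read

$$vD'\le q+\int tQk_B,\qquad v(D_W-D')\ge\int tQ\,(k_W-k_B).\tag{13}$$

Since $N_B>N_W$, the ratio $k_W/k_B$ increases in $t$, starting from $r_*$. We use this in two ways.

*The sharp bound.* With $A=\int t(Q-q)k_B\ge0$, (13) gives

$$vD'\le qb_B+A,\qquad v(D_W-D')\ge q(b_W-b_B)+(r_*-1)A.$$

Therefore $D_W\ge\min\{b_W/b_B,\,r_*\}\,D'$. By (12),

$$D_W\ge\frac{\min\{r_c,\,r_*^2\}}{r}\,D_B.\tag{14}$$

*The general bound.* Put $A'=\int tQk_B$. Since $A'\ge q(b_B-1)$, (13) gives $vD'\le A'b_B/(b_B-1)$. Both $tQ$ and $k_W/k_B-1$ are nondecreasing. Chebyshev's integral inequality for the probability density $k_B/\beta_B$ thus gives

$$v(D_W-D')\ge\frac{\beta_W-\beta_B}{\beta_B}\,A'\ge\frac{(\beta_W-\beta_B)(b_B-1)}{\beta_B\,b_B}\,vD'.$$

As a function of $\beta$, $b=\frac\beta2+\frac\beta2\coth\frac\beta2$ tends to $1$ at $0$ and has derivative in $[\frac12,1]$. Hence $b_B-1\ge\beta_B/2$ and $\beta_W-\beta_B\ge b_W-b_B$. It follows that $D_W\ge\frac12(1+b_W/b_B)D'$, so

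$$D_W\ge\frac{r_c+r_*}{2r}\,D_B.\tag{15}$$

Lemma 1 extends (14) and (15) to all states. Lemma 2(b) then gives the lower bound in (4), and equality in the upper bound when $r_*^2\ge r_c$. As $r_c>r_*\ge r$, we have $\kappa>0$, which excludes keyless communication.

Finally, $r_*^2\ge r_c$ means $(N_B+1)^2\beta_B\ge(N_W+1)^2\beta_W$. The derivative of $(N+1)^2\beta$ is $(N+1)(2\beta-1/N)$. It is positive for $N\ge0.4$, because $N\beta$ is increasing and $0.4\log3.5>1/2$. ∎

*Proof of Theorem 2.* The condition $r>r_0$ means $u_Bv_B<u_Wv_W$. Part (a) therefore follows from (5) and Lemma 2(a).

For the converses, put $(u',v')=(u_B/s,v_B/s)$ with $s>1$. Since $u'/v'<u_W/v_W$, the inequality $u'v'\ge u_Wv_W$ implies $v'>v_W$. If we show $D_{u',v'}\le D_W$, then (7) gives $D_W\ge sD_B$, and Lemma 2(b) bounds the key cost below by $s-1$.

For (b), take $s=r_0/r$, so that $u'v'=u_Wv_W$. Parts (a) and (b) of Lemma 6 cover the first two restrictions. If Bob counts photons, dephase every mode of every codeword. His statistics are unchanged, and (3) still holds by phase covariance and data processing. This reduces the third restriction to the first.

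For (c), the hypothesis says $u_B>1$ and $(1-1/u_B)^2u_Bv_B>u_Wv_W$. Hence $(u_B-1)(v_B-1)>u_Wv_W$. Choose $s>1$ so close to $1$ that $u'>1$ and $(u'-1)(v'-1)>u_Wv_W$. If $u'\ge u_W$, apply data processing to (1). Otherwise $u_W>u'>1$, and Lemma 6(c) applies. ∎

## IV. Impact on Covert Communication

The table evaluates Theorem 1 for three pairs of backgrounds.

| $N_B$ | $N_W$ | Coherent-state threshold $r_c$ | Optimal threshold $r_*$ | $\kappa$ at $r=r_*$ |
|---|---|---|---|---|
| 0.1 | $10^{-6}$ | 5.76 | 1.10 | between 2.11 and 4.24 |
| 5 | 0.01 | 25.3 | 5.94 | 3.26 |
| 10 | 0.5 | 11.5 | 7.33 | 0.57 |

Against coherent-state codewords, Willie can force the use of a key at any $r$ by lowering his background. Against arbitrary pulses he cannot do so once $r\ge N_B+1$, however small $N_W>0$ is. Lowering the background still reduces the covert throughput.

The gain in Theorem 2 can also be large. For $N_B=10^{-3}$ and $N_W=0.1$, the vacuum–single-photon mixture lowers the threshold from $r_c\approx0.347$ to $r_0\approx0.095$.

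For $r\le1$, the gap in (4) closes if we use the entropy photon-number inequality, proved in the preprint [18]. It concerns two independent finite-energy $n$-mode states mixed on beam splitters of transmissivity $\lambda$. If their entropies are $ng(x)$ and $ng(y)$, the output entropy is at least $ng(\lambda x+(1-\lambda)y)$. Only the following corollary depends on it.

**Corollary 1 (using [18]).** If $N_B>N_W$ and $r\le1$, then $\kappa=r_c/r-1$. In particular, for the beam-splitter channel of [11] with transmissivity $\eta<1/2$ and environment photon number $\bar n>0$,

$$\kappa=\frac{(1-\eta)\log\big(1+\frac1{\eta\bar n}\big)}{\eta\log\big(1+\frac1{(1-\eta)\bar n}\big)}-1.$$

*Proof.* Write Willie's output entropy as $ng(N_W+y)$. The inequality, applied to his channel, gives $y\ge0$. For $r<1$, Bob's output is Willie's output passed through a thermal attenuator of transmissivity $r$. Its entropy is therefore at least $ng(N_B+ry)$.

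The function $g'(N)=\int_0^1dt/(N+t)$ is decreasing and log-convex. Hence $g'(N_B+rz)/\beta_B\ge g'(N_W+z)/\beta_W$ for $z\ge0$. Integrating over $0\le z\le y$ and using (2) gives

$$\frac{D_B}{\tau_B\beta_B}\le\frac{D_W}{\tau_W\beta_W}.$$

This extends to $r=1$ by continuity, and Lemma 2 gives the claim. The channel of [11] has $r=\eta/(1-\eta)$, $N_B=(1-\eta)\bar n$, and $N_W=\eta\bar n$. ∎

## V. Conclusion

When the warden has the lower background, we determined exactly when a key is needed and showed that its cost is discontinuous at the threshold. When the receiver has the lower background, the vacuum–single-photon mixture of [11] attains the best threshold for photon counting.

Three questions remain open. We conjecture that $r_0$ is the exact threshold for unrestricted codes when $N_B<N_W$; for those codes we proved only Theorem 2(c). We have not determined $\kappa$ exactly when $1<r\le r_*$ and $r_*^2<r_c$. We have also not optimized the constant in the keyless $\Theta(\sqrt n)$ throughput, which can be very small for our pulses near the threshold.

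## Appendix I: Proof of Lemma 1 and Outputs of Regular States

Let $\Delta$ apply a common, uniformly random phase to all modes. It pinches onto the eigenspaces of the total photon number, preserves energy, and commutes with every $\mathcal N_{u,v}$.

Pinching raises entropy by at least zero and at most the Shannon entropy of the photon number. For $\sigma^{\otimes k}$ that entropy is at most $g(k(\tau E+nN))=O(\log k)$. By (2),

$$D_{u,v}\big(\Delta(\rho^{\otimes k})\big)=kD_{u,v}(\rho)-O(\log k).\tag{16}$$

Now condition $\Delta(\rho^{\otimes k})$ on having at most $R$ photons. As $R\to\infty$, the conditioned states converge in trace norm and in energy. Entropy is continuous at bounded energy [21], so $D_{u,v}$ converges. Choosing $R$ large for each $k$ proves the lemma. ∎

We also record the form of the output for a regular input with at most $R$ photons. After the loss stage the state is $\sum_{k\le R}\omega_k$, where $\omega_k$ is its $k$-photon block. The vacuum weight satisfies $\omega_0\ge(1-1/v)^R>0$.

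With $G=N+1$, total photon number $H$, and multi-indices $J$, the amplifier acts as

$$\omega\mapsto G^{-n}\sum_J\frac{(u/v)^{|J|}}{J!}\,a^{\dagger J}G^{-H/2}\,\omega\,G^{-H/2}a^J.\tag{17}$$

Thus $\sigma=\theta f$, where $f$ commutes with $H$ and has $\ell$-photon block

$$f^{(\ell)}=\sum_{k\le R}N^{-k}\sum_{|J|=\ell-k}\frac{a^{\dagger J}\omega_ka^J}{J!}.\tag{18}$$

On the $\ell$-photon space, $\sum_{|J|=\ell-k}a^{\dagger J}a^J/J!=\binom\ell k$. Therefore

$$\omega_0\le f^{(\ell)}\le\sum_{k\le R}N^{-k}\binom\ell k.$$

The derivatives of $f^{(\ell)}$ in $u$ and $v$ are likewise polynomially bounded in $\ell$, locally uniformly in $(u,v)$. Block dimensions grow polynomially, while the eigenvalues of $\theta$ decay geometrically. Hence $f$ has finite moments under $\theta$, and $D_{u,v}$ can be differentiated block by block.

## Appendix II: Proof of Lemma 2

**(a)** By Lemma 1 we may take $\rho$ regular, on $k$ modes. In a common eigenbasis of $\sigma$ and $\theta$, each receiver sees a classical binary-input channel with output laws $P_0$ and $P_1=fP_0$. Use $n'=\lfloor n/k\rfloor$ slots. Draw $MK$ codewords with independent entries, each "on" with probability $\alpha=c_0/\sqrt{n'}$.

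Let $P_\alpha=(1-\alpha)P_0+\alpha P_1$. For $|s|<1$, define

$$Z(s)=\sum_y\big[(1-\alpha)P_0^{1+s}+\alpha P_1^{1+s}\big]P_\alpha^{-s}.$$

We have $\mathbb E_0(f-1)=0$ and $\chi^2:=\mathbb E_0(f-1)^2<\infty$. By Taylor's theorem, the first term sums to $1-\alpha+O(\alpha^2)$. Dominated convergence applies to the second, giving

$$Z(s)=1+\alpha\varphi(s)+o(\alpha),\qquad\varphi(s)=\mathbb E_0f^{1+s}-1.$$

Here $\varphi(0)=0$ and $\varphi'(0)=D_{u,v}(\rho)$.

Let $L$ be the likelihood ratio of the transmitted codeword against $P_\alpha^{\otimes n'}$, and let $0<s<1$. By the union bound and Markov's inequality, Bob's maximum-likelihood decoder has expected error at most

$$\mathbb E\min\{1,M/L_B\}\le M^sZ_B(-s)^{n'}.$$

Let $\bar P$ be Willie's output law for the chosen code. Jensen's inequality over the other codewords gives

$$\mathbb E\,D(\bar P\|P_\alpha^{\otimes n'})\le\mathbb E\log\Big(1+\frac{L_W}{MK}\Big)\le\frac{Z_W(s)^{n'}}{s\,(MK)^s}.$$

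Fix $0<\gamma<D_B$. Up to rounding, take $\log M=n'\alpha(D_B-\gamma)$ and the least $K\ge1$ with $\log(MK)\ge n'\alpha(D_W+\gamma)$. For small fixed $s$, both bounds tend to zero.

Since $\mathbb E\bar P=P_\alpha^{\otimes n'}$,

$$\mathbb E\,D(\bar P\|P_0^{\otimes n'})=o(1)+n'D(P_\alpha\|P_0)\le o(1)+c_0^2\chi_W^2.$$

Choose $c_0^2\chi_W^2=\delta/4$. By Markov's inequality, some code satisfies (3) and has vanishing error. Letting $\gamma\to0$ gives the bound on $\kappa$. If $D_B>D_W$, then $K=1$ for small $\gamma$.

**(b)** Let bars denote averages over codewords. Fano's inequality and the Holevo bound, applied for each key value, give $(1-\epsilon)\log M-\log2\le\overline{D_B}$.

The average $\overline{D_W}$ equals the Holevo information of Willie's ensemble plus $D(\bar\sigma_W\|\theta_W)$. It is therefore at most $\log(MK)+\delta$. The claim follows from $\overline{D_W}\ge c\,\overline{D_B}$. ∎

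## Appendix III: Proof of Lemma 3

Let $\lambda_j$ be the Fock probabilities of $\theta$. Define the Bogoliubov–Kubo–Mori norm

$$\|Y\|^2=\sum_{j,k}|Y_{jk}|^2\,\frac{\log\lambda_j-\log\lambda_k}{\lambda_j-\lambda_k},$$

with weight $1/\lambda_j$ on the diagonal. Let $\sigma_R,\theta_R$ be the compressions to at most $R$ photons, and put

$$D^{(R)}=\operatorname{tr}\big[\sigma_R(\log\sigma_R-\log\theta_R)-\sigma_R+\theta_R\big].$$

Then $D^{(R)}\le D(\sigma\|\theta)$ and $D^{(R)}\to D(\sigma\|\theta)$ [22].

The logarithm is operator concave, so it lies below its tangent at $\theta_R$. This gives $D^{(R)}\le\|\sigma_R-\theta_R\|^2$, and hence $D(\sigma\|\theta)\le\|\sigma-\theta\|^2$. For fixed $R$, Taylor's theorem gives $D^{(R)}=(\frac12+o(1))\|\sigma_R-\theta_R\|^2$ as $\sigma\to\theta$.

For the input $\psi_\varepsilon$,

$$\sigma-\theta=\varepsilon\sqrt{1-\varepsilon^2}\,Y+\varepsilon^2Y',$$

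where $Y=\mathcal N_{u,v}(|m\rangle\langle0|+|0\rangle\langle m|)$ and $Y'=\mathcal N_{u,v}(|m\rangle\langle m|)-\theta$. By Appendix I, $\|Y'\|<\infty$.

The loss stage multiplies $|m\rangle\langle0|$ by $v^{-m/2}$. By (17), the nonzero entries of $Y$ are

$$Y_{j+m,j}=Y_{j,j+m}=\lambda_j\,(vG)^{-m/2}\binom{j+m}{m}^{1/2}.$$

Using $\lambda_{j+m}=(u/v)^m\lambda_j$ and $\sum_j\lambda_j\binom{j+m}m=G^m$, we obtain $\|Y\|^2=2\Lambda_m$. This proves the upper bound. The lower bound follows by letting $\varepsilon\to0$ at fixed $R$, and then $R\to\infty$. ∎

## Appendix IV: Proof of Lemma 4

By (1), increasing $u$ applies an amplifier to the output and increasing $v$ applies loss:

$$\partial_u\sigma=\tau\sum_\mu\big(a_\mu^\dagger\sigma a_\mu-\tfrac12\{a_\mu a_\mu^\dagger,\sigma\}\big),\qquad\partial_v\sigma=\tau\sum_\mu\big(a_\mu\sigma a_\mu^\dagger-\tfrac12\{a_\mu^\dagger a_\mu,\sigma\}\big).$$

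The same equations hold for $\theta$. By Appendix I, either derivative satisfies

$$\partial D_{u,v}=\operatorname{tr}[(\partial\sigma)\log f]-\operatorname{tr}[(\partial\theta)f].$$

Choose eigenvectors $|i\rangle$ of $\sigma$ with definite total photon number, and let $f_i$ be the corresponding eigenvalues of $f$. Put

$$w_{ij}=\sum_\mu|\langle i|a_\mu|j\rangle|^2,\qquad x=x_{ij}=\frac{vp_j}{up_i}.$$

If $w_{ij}\ne0$, then $|j\rangle$ has one more photon than $|i\rangle$, so $x=f_j/f_i$. Substitution gives

$$\begin{aligned}-u\,\partial_uD_{u,v}&=N\sum_{i,j}w_{ij}p_i\,(x-1-\log x),\\-v\,\partial_vD_{u,v}&=N\sum_{i,j}w_{ij}p_i\,(x\log x-x+1).\end{aligned}\tag{19}$$

Both sums converge by Appendix I.

Next,

$$X_\mu=\sqrt\tau\,(v\,a_\mu\sigma-u\,\sigma a_\mu).$$

For a coherent input this follows by displacing the identity $v\,a_\mu\theta=u\,\theta a_\mu$. Comparing coefficients of powers of $\alpha$ and $\bar\alpha$ extends it to inputs with bounded photon number. Hence

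$$Q_{u,v}(t)=\tau\sum_{i,j}w_{ij}\,\frac{(vp_j-up_i)^2}{(1-t)p_i+tp_j}.$$

Substitute $s=tu/\nu_t$. Then $ds=uv\,dt/\nu_t^2$, and the denominator becomes $\nu_tp_i(1-s+sx)/v$. The elementary integrals

$$\int_0^1\frac{(x-1)^2\,s}{1-s+sx}\,ds=x-1-\log x,\qquad\int_0^1\frac{(x-1)^2(1-s)}{1-s+sx}\,ds=x\log x-x+1$$

now show that (6) is the same as (19).

For monotonicity we use the standard variational argument for monotone metrics [23]. Completing the square entry by entry gives

$$Q_{u,v}(t)=\sum_\mu\sup_h\Big\{2\operatorname{Re}\operatorname{tr}[X_\mu h]-(1-t)\operatorname{tr}[\sigma h^\dagger h]-t\operatorname{tr}[\sigma hh^\dagger]\Big\},$$

where $h$ ranges over bounded operators. Under (1), $\sigma'=\mathcal M(\sigma)$ and $X'_\mu=\mathcal M(X_\mu)$.

Given a trial operator $h$ for the primed channel, use $k=\mathcal M^\dagger(h)$ for the unprimed one. The linear terms agree. The Schwarz inequalities $k^\dagger k\le\mathcal M^\dagger(h^\dagger h)$ and $kk^\dagger\le\mathcal M^\dagger(hh^\dagger)$ then give $Q_{u',v'}(t)\le Q_{u,v}(t)$.

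If $u'=v$, then $\mathcal M$ measures a POVM $\Pi(dz)$ and prepares a pure state $\phi_z$. Thus $k=\int h(z)\,\Pi(dz)$, where $h(z)=\langle\phi_z|h|\phi_z\rangle$. Both $k^\dagger k$ and $kk^\dagger$ are at most $\int|h(z)|^2\,\Pi(dz)$. That operator is in turn at most both $\mathcal M^\dagger(h^\dagger h)$ and $\mathcal M^\dagger(hh^\dagger)$. The comparison therefore holds for every pair $t,t'$. ∎

## Appendix V: Proof of Lemma 6

**(a)** By the truncation in Appendix I, we may assume that $\rho$ has bounded photon number. Use the Fock basis in (19). For occupation vectors $\ell$ and $k$, (18) becomes

$$f_\ell=\sum_k\omega(k)\prod_\mu\binom{\ell_\mu}{k_\mu}N^{-k_\mu},$$

where $\omega$ is the photon-number distribution after the loss stage. This is nondecreasing in each $\ell_\mu$, so $x\ge1$ whenever $w_{ij}\ne0$. Hence

$$(v\partial_v-u\partial_u)D_{u,v}=-N\sum_{i,j}w_{ij}p_i\,\big[(x+1)\log x-2(x-1)\big]\le0.$$

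Integrating along the curve on which $uv$ is constant proves (a).

**(b), (c)** Put $d=0$ in case (b) and $d=1$ in case (c). For $\xi\in\mathbb C^n$, let $e_\xi(\alpha)=e^{\xi\cdot\bar\alpha-\bar\xi\cdot\alpha}$. Every state $\omega$ in the relevant class satisfies

$$\chi_\omega(\xi):=\operatorname{tr}\big[\omega\,e^{\xi\cdot a^\dagger}e^{-\bar\xi\cdot a}\big]=e^{d|\xi|^2}\int e_\xi\,dP$$

for a probability measure $P$. This is the mixing measure in (b) and the Husimi measure in (c).

On the output of $\mathcal N_{u,v}$, define the rescaled displacement operators

$$T_\xi=e^{(u+v)|\xi|^2/2}\exp\big[(\xi\cdot a^\dagger-\bar\xi\cdot a)/\sqrt\tau\big].$$

The action of the channel and the Weyl relations give

$$\operatorname{tr}[\mathcal N_{u,v}(\omega)T_\xi]=\chi_\omega(\xi),\qquad T_\xi^\dagger T_{\xi'}=e^{v\,\bar\xi\cdot\xi'+u\,\xi\cdot\bar\xi'}\,T_{\xi'-\xi}.$$

Let $h=\sum_\xi c_\xi T_\xi$ be a finite sum with $c_{-\xi}=\bar c_\xi$. It is Hermitian, and for fixed coefficients its mean on any input is independent of $(u,v)$. Expanding the exponential gives

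$$\operatorname{tr}[\mathcal N_{u,v}(\omega)h^2]=\sum_{j,l\ge0}(v-d)^j(u-d)^l\,F_{jl},\tag{20}$$

where

$$F_{jl}=\sum_{|J|=j,\,|L|=l}\frac1{J!\,L!}\int\Big|\sum_\xi c_\xi\,e^{d|\xi|^2}e_\xi(\alpha)\,\xi^J\bar\xi^L\Big|^2dP(\alpha)\ge0.$$

These coefficients do not depend on $(u,v)$. Conjugating and replacing $\xi$ by $-\xi$ shows that $F_{jl}=F_{lj}$.

Put $x=v-d$ and $y=u-d$, so that $x>y\ge0$. Then (20) is a nonnegative combination of terms $(xy)^l(x^m+y^m)$. By hypothesis, $x'\ge x$ and $x'y'\ge xy$. The function $z^m+(xy/z)^m$ is nondecreasing for $z\ge\sqrt{xy}$, so

$$x'^m+y'^m\ge x'^m+(xy/x')^m\ge x^m+y^m.$$

The second moment (20) is therefore at least as large for $(u',v')$ as for $(u,v)$.

Suppose first that $\rho$ commutes with the total photon number. Then $\sigma$ and $\theta$ commute, with eigenvalues $p_i$ and $\lambda_i$. The state $\omega_s=(1-s)|0\rangle\langle0|+s\rho$ lies in the same class as $\rho$. Taylor's formula, applied to each eigenvalue, gives $D_{u,v}(\rho)=\int_0^1(1-s)I(s)\,ds$, where

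$$I(s)=\sum_i\frac{(p_i-\lambda_i)^2}{(1-s)\lambda_i+sp_i}=\sup_h\Big\{2\operatorname{tr}[(\sigma-\theta)h]-\operatorname{tr}[\mathcal N_{u,v}(\omega_s)h^2]\Big\}.$$

The supremum is over bounded Hermitian $h$. Displacement operators span a weakly dense $*$-algebra. By Kaplansky's density theorem, the finite sums above already give the supremum.

For each such sum, passing from $(u,v)$ to $(u',v')$ preserves the linear term and does not decrease the second moment. Hence $I(s)$ does not increase, and neither does the QRE.

For general $\rho$, apply this to $\Delta(\rho^{\otimes k})$, which stays in the same class, and use (16). ∎
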